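# Optimal Spatial Filtering by Completing a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Brain-Computer Interfaces (BCI) reduce the EEG to a few channels with the Common Spatial Patterns (CSP) algorithm. Samek, Blythe, Müller and Kawanabe showed that the leading CSP filters span the subspace in which the symmetric Kullback-Leibler divergence between the two classes is largest. However, their proof needs Cauchy's interlacing theorem, its equality case and several case distinctions. We give a proof that rests on a single identity. By expanding one square, we write the divergence lost on an arbitrary subspace as a sum of nonnegative terms, from which optimality and uniqueness can be read off together. The same identity describes all maximizers in the presence of ties and gives a sharp stability bound.

## 1 Introduction

Decoding imagined movements from the EEG requires projections of the signal whose power depends strongly on the class. Common Spatial Patterns (CSP) [1] obtains them from a generalized eigenvalue problem. The main theorem of Samek et al. [2, Theorem 1] identifies the resulting subspace as the maximizer of the symmetric Kullback-Leibler (KL) divergence, and it is the starting point for a family of robust and regularized CSP variants [2, 3].

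The maximization problem is older than its use in BCI. The case of one filter goes back to Kullback [4], and eigenvector solutions for several filters appear in signal detection [5], pattern recognition [6] and metric learning [7, 8]. The proof in [2] is based on eigenvalue interlacing. The same tool, under the name of Poincaré's separation theorem, is used for several divergences in [9], on which recent projection methods rely [10, 11]. Closest to our approach is the tutorial [8], which obtains the filters from an auxiliary trace maximization for a matrix of the form $\mathbf C+\mathbf C^{-1}$.

In this work we prove the theorem without locating any eigenvalue of the projected covariance matrices. We show that the divergence differs from the auxiliary trace by an explicit square, so that only a weighted sum of numbers remains to be maximized. Both ingredients are classical. The square is the one behind the Gauss-Markov theorem and the matrix Cauchy-Schwarz inequality (see [12]), and the weighted sum comes from the proof of Fan's maximum principle [13]. Each takes one line here, and neither is quoted as a result.

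Section 2 states the theorem. Section 3 explains the idea and gives two further consequences. Section 4 compares the argument with earlier ones, and Section 5 discusses its scope. Complete proofs are in the appendix.

## 2 CSP as a Divergence Maximizer

Let $\mathbf\Sigma_1$ and $\mathbf\Sigma_2$ be the positive definite $D\times D$ covariance matrices of the two classes. The CSP filters are the solutions of $\mathbf\Sigma_1\mathbf w_i=\lambda_i\mathbf\Sigma_2\mathbf w_i$. By the spectral theorem for $\mathbf\Sigma_2^{-1/2}\mathbf\Sigma_1\mathbf\Sigma_2^{-1/2}$, they can be chosen such that $\mathbf F=[\mathbf w_1\ldots\mathbf w_D]$ satisfies

$$\mathbf F^\top\mathbf\Sigma_2\mathbf F=\mathbf I,\qquad \mathbf F^\top\mathbf\Sigma_1\mathbf F=\mathbf\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_D).\tag{1}$$

We number the filters by decreasing importance $\alpha_i=\max\{\lambda_i,1/\lambda_i\}$ and put

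$$c_i=\lambda_i+\lambda_i^{-1}=\alpha_i+\alpha_i^{-1}.$$

Since $x+1/x$ is strictly increasing on $[1,\infty)$, we have $c_1\ge\ldots\ge c_D$, with the same ties as among the $\alpha_i$.

For $\mathbf V\in\mathbb R^{D\times d}$ of rank $d$, the symmetric KL divergence between the projected distributions $\mathcal N(\mathbf 0,\mathbf V^\top\mathbf\Sigma_1\mathbf V)$ and $\mathcal N(\mathbf 0,\mathbf V^\top\mathbf\Sigma_2\mathbf V)$ is

$$\mathcal L(\mathbf V)=\tfrac12\operatorname{tr}\big((\mathbf V^\top\mathbf\Sigma_1\mathbf V)^{-1}\mathbf V^\top\mathbf\Sigma_2\mathbf V\big)+\tfrac12\operatorname{tr}\big((\mathbf V^\top\mathbf\Sigma_2\mathbf V)^{-1}\mathbf V^\top\mathbf\Sigma_1\mathbf V\big)-d.\tag{2}$$

In [2] it is maximized over the matrices $\mathbf V^\top=\tilde{\mathbf R}\mathbf P$, where $\mathbf P\in\mathbb R^{D\times D}$ satisfies $\mathbf P(\mathbf\Sigma_1+\mathbf\Sigma_2)\mathbf P^\top=\mathbf I$ and $\tilde{\mathbf R}\in\mathbb R^{d\times D}$ has orthonormal rows. We call such $\mathbf V$ admissible.

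**Theorem 1** (Samek et al. [2]): Let $1\le d\le D$ and $\mathbf W=[\mathbf w_1\ldots\mathbf w_d]$. The maximum of $\mathcal L$ over admissible matrices is attained and equals $\mathcal L(\mathbf W)$. If $\alpha_d>\alpha_{d+1}$ or $d=D$, then an admissible $\mathbf V^*$ is a maximizer if and only if

$$\operatorname{span}(\mathbf V^*)=\operatorname{span}(\mathbf W).\tag{3}$$

**Proof**: Given in full in the appendix.

Note that [2] assumes $\alpha_1>\ldots>\alpha_D$. We use only the $d$-th of these inequalities, and only for uniqueness.

## 3 Completing the Square

In the coordinates of Eq. (1), a subspace is described by a $D\times d$ matrix $\mathbf Q$ with orthonormal columns, and the projected covariances are $\mathbf Q^\top\mathbf\Lambda\mathbf Q$ and $\mathbf I$. The only obstacle in Eq. (2) is then the inverse of $\mathbf Q^\top\mathbf\Lambda\mathbf Q$. Interlacing handles it by bounding each eigenvalue of this matrix. We instead move the inverse inside:

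$$\operatorname{tr}(\mathbf Q^\top\mathbf\Lambda\mathbf Q)+\operatorname{tr}\big((\mathbf Q^\top\mathbf\Lambda\mathbf Q)^{-1}\big)\;\le\;\operatorname{tr}\big(\mathbf Q^\top(\mathbf\Lambda+\mathbf\Lambda^{-1})\mathbf Q\big)\;\le\;c_1+\ldots+c_d.\tag{4}$$

The slack in the first inequality is a squared norm. The second holds because the middle term is a combination of the $c_i$ with weights in $[0,1]$ that add up to $d$. The CSP subspace makes both inequalities tight. Large and small eigenvalues enter the bound only through $c_i$, so they need no separate treatment.

The proof records both slacks exactly, which also gives the following result.

**Theorem 2**: Let $d<D$ and let $\mathbf V\in\mathbb R^{D\times d}$ have rank $d$. Ties among the $\alpha_i$ are allowed.

(a) $\mathcal L(\mathbf V)=\mathcal L(\mathbf W)$ if and only if $\operatorname{span}(\mathbf V)$ has a basis of generalized eigenvectors with importances $\alpha_1,\ldots,\alpha_d$.

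(b) Let $\theta_1,\ldots,\theta_d$ be the principal angles between $\operatorname{span}(\mathbf V)$ and $\operatorname{span}(\mathbf W)$ in the inner product $\mathbf x^\top\mathbf\Sigma_2\mathbf y$. Then

$$\mathcal L(\mathbf W)-\mathcal L(\mathbf V)\;\ge\;\frac{c_d-c_{d+1}}{2}\sum_{j=1}^d\sin^2\theta_j,\tag{5}$$

and the constant is optimal for every pair $\mathbf\Sigma_1,\mathbf\Sigma_2$.

**Proof**: Given in the appendix.

Thus, when $\alpha_d>\alpha_{d+1}$, any subspace with nearly maximal divergence is close to the CSP subspace.

## 4 Evaluation

### 4.1 Toy Example

Take $D=2$, $d=1$, $\mathbf\Sigma_1=\operatorname{diag}(2,\tfrac12)$ and $\mathbf\Sigma_2=\mathbf I$, so that $c_1=c_2=\tfrac52$. By Theorem 2 the maximizers are exactly the two coordinate axes, where $\mathcal L=\tfrac14$. Hence the gap condition in Theorem 1 cannot be dropped.

The middle term of Eq. (4) equals $\tfrac52$ for every unit vector. Yet the filter $\mathbf v=(1,\sqrt2)^\top/\sqrt3$ gives variance one in both classes, so $\mathcal L(\mathbf v)=0$. The auxiliary trace and the divergence are therefore different objectives, and they can have different maximizers.

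### 4.2 Comparison with Earlier Proofs

We compare the argument with three other routes to Theorem 1.

*Interlacing* [2, 9]. This route diagonalizes the projected problem and bounds its eigenvalues by the interlacing theorem. Since $x+1/x$ is not monotone on $(0,\infty)$, eigenvalues on the two sides of $1$ need opposite bounds. Accordingly, [2] splits the filters into two groups, applies interlacing to each, and selects among the eigenvectors by an exchange argument. Uniqueness further requires the equality case of interlacing. Our proof contains none of these steps.

*Stationary points.* One can show that a maximizer exists and then set the gradient of Eq. (2) to zero. Besides the matrix calculus, this requires ruling out stationary subspaces that are not spanned by eigenvectors, such as the minimizer $\mathbf v$ above. Our proof uses neither compactness nor derivatives.

*The auxiliary trace* [8]. This route exhibits a solution by maximizing the middle term of Eq. (4). By the toy example, passing to that term is not a change of variables, so a complete proof must compare the two objectives. For Theorem 1 it must also exclude other maximizers. Eq. (6) below makes the comparison in one line, and Eq. (8) gives optimality and uniqueness without a separate trace maximization theorem.

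## 5 Discussion

Once the CSP filters are used as coordinates, their optimality follows from expanding a square and rearranging a sum. Theorem 1, the auxiliary trace and each of the two inequalities in Eq. (4) are known. Our contribution is to combine them into an exact formula for the lost divergence, which proves the whole theorem at once. We know of no earlier proof in this form, although we have not checked the proofs in [4, 5, 6, 7]. Eq. (5) is an analogue of the curvature lemma for principal subspaces [14].

The argument relies on the trace form of the symmetric KL divergence. It does not address the beta divergence objective of [2] or the separate consistency result sketched there for sums over trials.

## Appendix

**Proof of Theorem 1**

*Choice of basis.* Replacing $\mathbf V$ by $\mathbf V\mathbf G$ with $\mathbf G$ invertible conjugates the matrices under both traces in Eq. (2), so $\mathcal L(\mathbf V)$ depends only on $\operatorname{span}(\mathbf V)$. Since $\mathbf P$ is invertible, the spans of the admissible matrices $\mathbf P^\top\tilde{\mathbf R}^\top$ are all the $d$-dimensional subspaces. We may therefore take an arbitrary such subspace and, as $\mathbf F$ is invertible, give it a basis $\mathbf V=\mathbf F\mathbf Q$ with $\mathbf Q^\top\mathbf Q=\mathbf I$. With the positive definite matrix $\mathbf M=\mathbf Q^\top\mathbf\Lambda\mathbf Q$, Eqs. (1) and (2) give

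$$2\mathcal L(\mathbf V)+2d=\operatorname{tr}\mathbf M+\operatorname{tr}\mathbf M^{-1},\qquad 2\mathcal L(\mathbf W)+2d=c_1+\ldots+c_d.$$

Let $p_i$ be the squared norm of the $i$-th row of $\mathbf Q$. The $p_i$ form the diagonal of the orthogonal projector $\mathbf Q\mathbf Q^\top$, so $0\le p_i\le1$ and $\sum_ip_i=d$.

*The square.* For $\mathbf E=\mathbf\Lambda^{-1/2}\mathbf Q-\mathbf\Lambda^{1/2}\mathbf Q\mathbf M^{-1}$ we have

$$\mathbf E^\top\mathbf E=\mathbf Q^\top\mathbf\Lambda^{-1}\mathbf Q-2\mathbf M^{-1}+\mathbf M^{-1}\mathbf M\mathbf M^{-1}=\mathbf Q^\top\mathbf\Lambda^{-1}\mathbf Q-\mathbf M^{-1}.\tag{6}$$

Taking traces and writing $\|\mathbf E\|^2=\operatorname{tr}(\mathbf E^\top\mathbf E)$, we get

$$2\mathcal L(\mathbf V)+2d=\operatorname{tr}\big(\mathbf Q^\top(\mathbf\Lambda+\mathbf\Lambda^{-1})\mathbf Q\big)-\|\mathbf E\|^2=\sum_{i=1}^Dc_ip_i-\|\mathbf E\|^2.\tag{7}$$

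*The identity.* Subtracting Eq. (7) from $c_1+\ldots+c_d$ and using $\sum_ip_i=d$ yields

$$\boxed{\;2\big(\mathcal L(\mathbf W)-\mathcal L(\mathbf V)\big)=\|\mathbf E\|^2+\sum_{i\le d}(c_i-c_d)(1-p_i)+\sum_{i>d}(c_d-c_i)\,p_i.\;}\tag{8}$$

Every term on the right is nonnegative, so $\operatorname{span}(\mathbf W)$ is optimal. Under the hypothesis of Eq. (3) we have $c_d>c_i$ for all $i>d$, so $\mathcal L(\mathbf V)=\mathcal L(\mathbf W)$ forces $p_i=0$ for all $i>d$. The last $D-d$ rows of $\mathbf Q$ then vanish, which means $\operatorname{span}(\mathbf V)\subseteq\operatorname{span}(\mathbf W)$. Both spaces have dimension $d$, so they are equal. ∎

**Proof of Theorem 2**

Both claims depend only on $\operatorname{span}(\mathbf V)$, so we keep the notation above.

(a) If $\mathcal L(\mathbf V)=\mathcal L(\mathbf W)$, then Eq. (8) gives $\mathbf E=\mathbf 0$, that is, $\mathbf\Lambda\mathbf Q=\mathbf Q\mathbf M$. Hence $\operatorname{span}(\mathbf Q)$ is invariant under the symmetric matrix $\mathbf\Lambda$. It therefore has a basis of eigenvectors of $\mathbf\Lambda$, with eigenvalues $(\lambda_i)_{i\in S}$ for some set $S$ of $d$ indices. These are the eigenvalues of $\mathbf M$, so $\sum_{i\in S}c_i=c_1+\ldots+c_d$. As the $c_i$ are sorted, $(c_i)_{i\in S}$ is a rearrangement of $c_1,\ldots,c_d$. Multiplying the basis by $\mathbf F$ gives the required generalized eigenvectors.

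Conversely, let the columns of $\mathbf U$ be such a basis, so that $\mathbf\Sigma_1\mathbf U=\mathbf\Sigma_2\mathbf U\mathbf\Delta$ with $\mathbf\Delta$ diagonal. Then Eq. (2) gives $2\mathcal L(\mathbf U)+2d=\operatorname{tr}(\mathbf\Delta+\mathbf\Delta^{-1})=c_1+\ldots+c_d$.

(b) The columns of $\mathbf W$ and those of $\mathbf V=\mathbf F\mathbf Q$ are orthonormal in the given inner product. The $\cos\theta_j$ are thus the singular values of $\mathbf W^\top\mathbf\Sigma_2\mathbf V$, which consists of the first $d$ rows of $\mathbf Q$. Hence

$$\sum_j\sin^2\theta_j=d-\sum_{i\le d}p_i=\sum_{i>d}p_i.$$

Eq. (5) follows by keeping only the last sum in Eq. (8) and using $c_i\le c_{d+1}$ for $i>d$. For $\mathbf V=[\mathbf w_1\ldots\mathbf w_{d-1}\ \mathbf w_{d+1}]$ the squared sines add up to one, and Eq. (5) is an equality. ∎
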